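\documentclass[runningheads]{llncs}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\floatname{algorithm}{Network}

\newcommand{\tuple}[1]{\langle #1 \rangle}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\ceil}[1]{\lceil #1 \rceil}
\newcommand{\zip}{\mathrm{zip}}
\newcommand{\odd}{\mathit{odd}}
\newcommand{\even}{\mathit{even}}
\newcommand{\sort}{\mathit{sort}}

\title{Verifying and Repairing Generalized Selection Networks using Inputs with Few Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Verifying and Repairing Generalized Selection Networks}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
\noindent A selection network outputs the $k$ largest of its $n$ inputs in sorted order.
To encode cardinality constraints, Karpi\'nski and Piotr\'ow (2017) built such networks
around two mergers, the 4-Wise and the 4-Odd-Even Merging Network. We give short,
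self-contained correctness proofs for both, the first after a necessary repair of one
guard. By monotonicity it is enough to consider binary inputs with at most $k$ ones, and
on those the mergers behave as if they had not been truncated. A stage of the 4-wise
merger then just sorts four integers, and the odd-even merger needs a single induction.
We also show that the 4-wise merger as printed in 2017 is correct except when
$k \bmod 4=3$ and the length $c$ of its first column satisfies
$\floor{k/4}+2\le c\le\floor{k/3}$, where it fails. The repair adds one comparator in
these cases and changes nothing in the others.
\end{abstract}

\section{Introduction}

A common way to pass a cardinality constraint $x_1+\dots+x_n<k$ to a SAT-solver is to feed
the literals into a selection network, translate its gates into clauses, and require the
$k$-th output to be false. Many selection networks are obtained by cutting parts away from
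a sorting network. This makes the encoding smaller, but it complicates the correctness
proof, which has to account for the values that are left behind.

In this paper we consider the generalized selection networks of Karpi\'nski and Piotr\'ow
\cite{kp17}, whose gates may sort more than two values. The main result of \cite{kp17} is
a pair of networks that merge four columns and return the $k$ largest entries in order.
We prove this result without any such accounting.

\vspace{0.1cm}

\noindent {\bf Related work:} Batcher's odd-even sorter \cite{batcher} and Parberry's
pairwise sorter \cite{parberry} underlie the cardinality encodings of \cite{asin} and
\cite{codish}. The mergers of \cite{kp17} draw on the multiway merging of Lee and Batcher
\cite{leeb} and on the slope sorting of Gao, Liu and Zhao \cite{gao,zhao}. They were
developed further in \cite{kp19} and \cite[Chapters 5--6]{thesis}. Our line numbers and our
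counterexample refer to \cite{kp17}; we make no claim about the later texts or about
implementations.

Several of our ingredients are known. That a selection network need only be tested on
binary inputs with at most $k$ ones goes back at least to the work of Chung and Ravikumar
on test sets \cite{chung}. Piotr\'ow \cite{piotrow} analyses merging networks through the
numbers of ones in sorted columns, and his Fact~3 is the two-column case of the formula in
our Lemma~\ref{lma:halve}. The invariants that we maintain (differences between
neighbouring columns are halved; odd and even parts differ by at most four ones) are those
of \cite{kp17}. Lemma~\ref{lma:combine} is Batcher's argument, used in \cite{kp17} as well.

\vspace{0.1cm}

\noindent {\bf Our contribution:} We apply the reduction to at most $k$ ones to the mergers,
and show that on such inputs the omitted gates would have nothing to do. For the 4-wise
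merger, \cite{kp17} follows prefixes that shrink in every iteration, bounds the number of
lost ones by a case analysis, and recovers the invariant from identities between order
statistics. We replace all this by one averaging inequality and the remark that an
iteration sorts the shifted column heights. For the odd-even merger, \cite{kp17} has four
base cases, two with inductions of their own, and three inductive cases. We use one
induction whose step has no cases. The selection networks, for any number of columns and
any correct mergers, then take a few lines each.

The proof also exposes an error. As printed, the 4-wise merger fails exactly when
$k \bmod 4=3$ and the length $c$ of its first column satisfies
$\floor{k/4}+2\le c\le\floor{k/3}$, so Theorem~3 of \cite{kp17} is false for these
parameters. We prove it for the printed network at all other parameters, and at all
parameters once one guard is corrected. The odd-even merger needs no change. The size
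estimates and experiments of \cite{kp17} are a separate matter and are not revisited.

\vspace{0.1cm}

\noindent {\bf Structure of the paper:} Section~\ref{sec:pre} fixes the notation and proves
the reduction. Section~\ref{sec:sel} treats the selection networks with the mergers as black
boxes. Section~\ref{sec:merge}, which depends only on Section~\ref{sec:pre}, proves the main
theorems on the mergers. We conclude in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:pre}

Entries of sequences come from a totally ordered set, and {\em sorted} means
non-increasing. We write $|\bar x|$ for the length of $\bar x$, and
$\bar x_{\odd}=\tuple{x_1,x_3,\dots}$, $\bar x_{\even}=\tuple{x_2,x_4,\dots}$. A tuple of
sequences of non-increasing lengths is viewed as an array of {\em columns} aligned at the
top. The operator $\zip$ reads this array in row-major order. The {\em height} of a binary
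column is its number of ones.

The {\em sorter} $\sort(a,b,\dots)$ permutes the contents of the listed cells so that they
are sorted in the listed order. A {\em network} applies a fixed sequence of sorters and
outputs its cells in a fixed order. Every output of a sorter is an order statistic of its
inputs. Hence a network commutes with non-decreasing maps applied to all entries, and it is
{\em monotone}: raising inputs never lowers an output.

\begin{definition}[top $k$ sorted sequence]
A sequence $\bar x$ is top $k$ sorted if $x_i\ge x_j$ whenever $i\le k$ and
$i<j\le|\bar x|$.
\end{definition}

\noindent Thus a binary sequence with $t$ ones is top $k$ sorted if and only if it begins
with $\min(k,t)$ ones.

\begin{definition}[$m$-wise tuple]
Let $k\ge1$ and $c\ge k/m$ be integers. A tuple of $m$ columns is $m$-wise of order $(c,k)$
if column $i$ has length $k_i=\min(c,\floor{k/i})$, and all columns and all rows are sorted.
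\end{definition}

\noindent For binary columns of these lengths, this says that they are sorted and that
their heights are non-increasing.

\begin{definition}[selection networks and mergers]\label{def:nets}
Each of the following networks is required to give a top $k$ sorted output on all of its
{\em admissible} inputs:
\begin{enumerate}
\item a {\em $k$-selection network}, for which every input is admissible;
\item an {\em $m$-wise merger of order $(c,k)$}, for which the $m$-wise tuples of order
$(c,k)$ are admissible;
\item an {\em $m$-odd-even merger of order $k$}, for which the tuples of $m$ top $k$ sorted
columns, of given non-increasing lengths, are admissible.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lma:few}
In each case of Definition~\ref{def:nets}, it suffices that the network sorts every
admissible binary input with at most $k$ ones.
\end{lemma}

\begin{proof}
Suppose that an admissible input gives an output $\bar y$ with $y_i<y_j$, where $i\le k$ and
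$i<j$. Replacing the values $\ge y_j$ by 1 and the others by 0, we get an admissible binary
input on which the network fails. By assumption it has more than $k$ ones. Read it column by
column, keep its first $k$ ones, and change the others to zeros. In cases 2 and 3 the new
columns are sorted, and in case 2 their heights are still non-increasing. So the new input
is admissible and its output begins with $k$ ones. By monotonicity, so does the output for
the failing binary input, a contradiction. \qed
\end{proof}

\section{Generalized Selection Networks}\label{sec:sel}

Let $m\ge2$ and $1\le k\le n$. For $k=1$ both selection networks of \cite{kp17} use
$max^n$, a chain of 2-sorters that brings the maximum to the front. For $k>1$ they cut the
input into columns of any lengths $n>n_1\ge\dots\ge n_m$ with sum $n$. A recursive call that
selects no entries does nothing.

\subsection{m-Wise Selection Network}

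Network~\ref{net:mw_sel} pads columns with a symbol $\bot$ that is smaller than all values.
A sorter always sends its $\bot$'s to its last cells, so their routes do not depend on the
data. Deleting them therefore leaves an ordinary network.

\begin{algorithm}[ht]
\caption{$mw\_sel^n_k$}\label{net:mw_sel}
\begin{algorithmic}[1]
\If{$k=1$} \Return $max^n(\bar x)$ \EndIf
\State cut $\bar x$ into columns of lengths $n_1,\dots,n_m$ and sort every row
\State for each $i$, apply $mw\_sel^{n_i}_{l_i}$ to column $i$, where
  $l_i=\min(n_i,\floor{k/i})$
\State for each $i$, pad the first $l_i$ entries of column $i$ with $\bot$'s to length
  $k_i=\min(n_1,\floor{k/i})$
\State apply an $m$-wise merger of order $(k_1,k)$ to the padded prefixes
\State \Return its output without the $\bot$'s, followed by the unused entries
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:mw_sel}
With any $m$-wise mergers in line 5, $mw\_sel^n_k$ is a $k$-selection network.
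\end{theorem}

\begin{proof}
We use induction on $n$; the case $k=1$ is clear. By Lemma~\ref{lma:few}, take a binary
input with at most $k$ ones. After line 2 the heights satisfy $p_1\ge\dots\ge p_m$, so
$ip_i\le k$ and $p_i\le l_i$. By induction, line 3 sorts every column, and so all ones reach
the merger. Its input is $m$-wise, because $k_1\ge k/m$ and both $p_i$ and $l_i$ are
non-increasing in $i$. Hence it brings all ones to the front. \qed
\end{proof}

\subsection{m-Odd-Even Selection Network}

Network~\ref{net:oe_sel} does not sort the rows, and selects up to $k$ entries from every
column.

\begin{algorithm}[ht]
\caption{$oe\_sel^n_k$}\label{net:oe_sel}
\begin{algorithmic}[1]
\If{$k=1$} \Return $max^n(\bar x)$ \EndIf
\State cut $\bar x$ into columns of lengths $n_1,\dots,n_m$
\State for each $i$, apply $oe\_sel^{n_i}_{l_i}$ to column $i$, where $l_i=\min(n_i,k)$
\State apply an $m$-odd-even merger of order $k$ to the prefixes of lengths $l_1,\dots,l_m$
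\State \Return its output, followed by the unused entries
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:oe_sel}
With any $m$-odd-even mergers in line 4, $oe\_sel^n_k$ is a $k$-selection network.
\end{theorem}

\begin{proof}
Again use induction on $n$ and take a binary input with at most $k$ ones. Column $i$ has at
most $l_i$ ones, so line 3 sorts it. All ones reach the merger, which brings them to the
front. \qed
\end{proof}

\section{Merging Networks}\label{sec:merge}

From now on $m=4$. The columns $1,2,3,4$ are also called $\bar w,\bar x,\bar y,\bar z$.

\subsection{4-Wise Merging Networks}

The cell $(i,j)$, in column $i$ and row $j$, {\em exists} if $1\le j\le k_i$. Note that
$k_4=\floor{k/4}$, and that $k_3\ge k_4+1$ when $k\bmod4=3$. In Network~\ref{net:4w},
$\sort^*$ sorts the listed cells that come before the first non-existing one (all of them,
if they all exist).

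\begin{algorithm}[ht]
\caption{$4w\_merge_{(c,k)}$}\label{net:4w}
\begin{algorithmic}[1]
\Require a 4-wise tuple $\tuple{\bar w,\bar x,\bar y,\bar z}$ of order $(c,k)$
\State $d\gets\ceil{\log_2k_1}$
\For{$h=2^{d-1},\dots,2,1$} \Comment{No iterations if $d=0$.}
  \ForAll{$1\le j\le k_4$} $\sort^*(z_j,y_{j+h},x_{j+2h},w_{j+3h})$ \EndFor
  \ForAll{$1\le j\le h$} $\sort^*(y_j,x_{j+h},w_{j+2h})$; $\sort^*(x_j,w_{j+h})$ \EndFor
\EndFor
\ForAll{$1\le j\le\min(k_1-2,k_4)$} $\sort(z_j,w_{j+2})$ \EndFor
\ForAll{$1\le j\le\min(k_2-1,k_4)$} $\sort(y_j,z_j,w_{j+1},x_{j+1})$ \EndFor
\If{$k\bmod4=3$ \textbf{and} $k_1\ge k_4+2$} $\sort(y_{k_4+1},w_{k_4+2})$ \EndIf
\State \Return $\zip(\bar w,\bar x,\bar y,\bar z)$
\end{algorithmic}
\end{algorithm}

Expanding $\sort^*$ in lines 3--4 gives lines 7--14 of Network~3 in \cite{kp17}, and our
lines 5, 6, 7 are its lines 15, 16, 18. We leave out its line 17: the guard $k_1>k_2=k_4$
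there forces $\floor{k/2}=\floor{k/4}$, so $k=1$ and the array has a single cell. The only
real change is in line 7, where \cite{kp17} tests $k_1>k_3$ instead of $k_1\ge k_4+2$.

Call the array an {\em $h$-staircase} if it is binary, has at most $k$ ones, and has sorted
columns whose heights satisfy $0\le p_i-p_{i+1}\le h$ for $i=1,2,3$. For the analysis,
extend column $i$ by ones in the rows $j\le0$ and by zeros in the rows $j>k_i$. Then, for
every integer $j$, the cell $(i,j)$ of a staircase holds 1 if and only if $j\le p_i$. Given
$h$, the extended array is partitioned into the {\em slope lines}
\[
L_u=\tuple{(4,u-4h),\,(3,u-3h),\,(2,u-2h),\,(1,u-h)},\qquad u\in\mathbb Z .
\]
An iteration of the main loop applies $\sort^*$ to the part of each slope line that lies in
positive rows. (On slope lines not mentioned in the code, this does nothing.)

\begin{lemma}\label{lma:lines}
On a $2h$-staircase, the iteration with parameter $h$ sorts every slope line completely.
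\end{lemma}

\begin{proof}
The cells in non-positive rows come first on a line and hold ones. So it suffices to show
that a cell $(l,j)$ with $j\ge1$ exists whenever a later cell of its line holds 1. Let that
cell be in column $i<l$, so that $p_i\ge j+(l-i)h$. Then $j\le p_i\le c$, and each of
$p_1,\dots,p_{i-1}$ is at least $j$. The heights $p_i,\dots,p_l$ drop by at most $2h$ at
each step, so their mean is at least $p_i-(l-i)h\ge j$. Therefore
\[
lj\le p_1+\dots+p_l\le k,
\]
and $j\le\min(c,\floor{k/l})=k_l$. \qed
\end{proof}

\begin{lemma}\label{lma:halve}
The iteration with parameter $h$ turns a $2h$-staircase into an $h$-staircase. Its effect on
the heights is to put the numbers $v_i=p_i+ih$ in non-decreasing order.
\end{lemma}

\begin{proof}
Let $v'_1\le\dots\le v'_4$ be the rearranged numbers. Before the iteration, $L_u$ has a 1 in
column $i$ if and only if $u\le v_i$. Afterwards, by Lemma~\ref{lma:lines}, it has a 1 there
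if and only if at least $5-i$ of $v_1,\dots,v_4$ are $\ge u$, that is, $u\le v'_i$. So the
new column $i$ is sorted and has height $p'_i=v'_i-ih$.

From $0\le p_i-p_{i+1}\le2h$ we get $|v_{i+1}-v_i|\le h$. The walk $v_1,\dots,v_4$ has to
cross each gap between consecutive values $v'_i<v'_{i+1}$, so no such gap exceeds $h$. Hence
$p'_i-p'_{i+1}=h-(v'_{i+1}-v'_i)$ lies between $0$ and $h$. \qed
\end{proof}

\begin{example}
Let $(c,k)=(8,16)$ and $h=2$. The heights $\tuple{8,4,4,0}$ give
$\bar v=\tuple{10,8,10,8}$, which is rearranged to $\tuple{8,8,10,10}$. The new heights are
$\tuple{6,4,4,2}$. The iteration with $h=1$ turns them into $\tuple{5,4,4,3}$, and line 6
into $\tuple{4,4,4,4}$.
\end{example}

\begin{theorem}\label{thm:4w}
For all $k\ge1$ and $c\ge k/4$, Network~\ref{net:4w} (with the repaired guard in line 7) is
a 4-wise merger of order $(c,k)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lma:few}, take an admissible binary input with at most $k$ ones. It is a
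$2^d$-staircase, as $k_1\le2^d$. By Lemma~\ref{lma:halve} the main loop leaves a
1-staircase. Let $p_1,\dots,p_4$ be its heights and put $r=p_4$, so that $p_1\le r+3$.

The sorters in lines 5--7 list their cells in row-major order, so once the array is sorted
in this order it stays sorted. Line 5 can act only for $j=r+1$, because $z_j=1$ for $j\le r$
and $w_{j+2}=0$ for $j\ge r+2$. There are three cases.

(i) $p_1\le r+1$. The array is already sorted.

(ii) $p_1=r+3$. The heights are $\tuple{r+3,r+2,r+1,r}$, so $k_1\ge r+3$ and $k\ge4r+6$,
whence $k_4\ge r+1$. Line 5 thus moves the 1 from $w_{r+3}$ to $z_{r+1}$, which sorts the
array.

(iii) $p_1=r+2$. Consider the block $B=\tuple{y_{r+1},z_{r+1},w_{r+2},x_{r+2}}$. As
$p_2\ge r+1\ge p_3$, it is preceded in row-major order by $4r+2$ ones and followed by zeros
only. If $k_4\ge r+1$, then $k_2\ge\min(p_1,2k_4)\ge r+2$, and line 6 sorts $B$. Otherwise
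$k\le4r+3$. Since $w_{r+2}=1$, this forces $k=4r+3$, and $B$ contains no other 1. Now $k_4=r$
and $k_1\ge r+2$, so line 7 moves that 1 to $y_{r+1}$. Either way the array is sorted. \qed
\end{proof}

\noindent We can now say exactly when the original guard is sufficient.

\begin{corollary}\label{crly:printed}
Let $k\ge1$ and $c\ge k/4$. Network~3 as printed in \cite{kp17} is a 4-wise merger of order
$(c,k)$ if and only if the following condition does not hold:
\begin{equation}\label{eq:bad}
k\bmod4=3\quad\text{and}\quad\floor{k/4}+2\le c\le\floor{k/3}.
\end{equation}
\end{corollary}

\begin{proof}
Both guards are false unless $k=4r+3$. In that case $k_3\ge r+1$, so the tests $k_1>k_3$ and
$k_1\ge r+2$ disagree exactly when $k_1=k_3\ge r+2$, which is \eqref{eq:bad}. Outside
\eqref{eq:bad}, Theorem~\ref{thm:4w} applies. Under \eqref{eq:bad}, take sorted columns of
heights $\tuple{r+2,r+1,r,r}$. The numbers $p_i+ih$ are non-decreasing for every $h\ge1$, so
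by Lemma~\ref{lma:halve} the main loop changes nothing. Lines 5--6 touch only ones, and the
printed guard is false. The $k$-th output is $y_{r+1}=0$, although the input has $k$
ones. \qed
\end{proof}

\begin{example}
The smallest solution of \eqref{eq:bad} is $(c,k)=(5,15)$. On the columns
$\tuple{11111,11110,11100,111}$ the printed network returns $1^{14}0100$.
\end{example}

\subsection{4-Odd-Even Merging Networks}

Networks~\ref{net:combine} and~\ref{net:4oe} are those of \cite{kp17}, unchanged. We allow
$k=0$ in both, since this value arises in inner calls.

\begin{algorithm}[ht]
\caption{$oe\_combine_k$}\label{net:combine}
\begin{algorithmic}[1]
\Require sequences $\bar x,\bar y$ with $|\bar x|\ge|\bar y|$
\State $\bar z\gets\zip(\bar x,\bar y)$
\ForAll{$i\ge1$ with $2i\le\min(k,|\bar z|-1)$} $\sort(z_{2i},z_{2i+1})$ \EndFor
\State \Return $\bar z$
\end{algorithmic}
\end{algorithm}

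\begin{lemma}\label{lma:combine}
Let $\bar x,\bar y$ be sorted binary sequences with $p$ and $q$ ones, where
$|\bar x|\ge|\bar y|$, $0\le p-q\le2$ and $p+q\le k$. Then $oe\_combine_k(\bar x,\bar y)$ is
sorted.
\end{lemma}

\begin{proof}
The sequence $\zip(\bar x,\bar y)$ is already sorted, unless $p=q+2$ and $|\bar y|>q$. In
that case it has the form $1^{2q+1}010^*$. As $2q+2=p+q\le k$, the sorter with $i=q+1$ is
present, and it sorts the sequence. \qed
\end{proof}

\begin{algorithm}[ht]
\caption{$4oe\_merge_k$}\label{net:4oe}
\begin{algorithmic}[1]
\Require columns with $|\bar w|\ge|\bar x|\ge|\bar y|\ge|\bar z|$, having $s_a$ entries in
odd rows and $s_b$ entries in even rows
\If{$|\bar x|=0$} \Return $\bar w$ \EndIf
\If{$|\bar w|=1$} \Return $\sort(\zip(\bar w,\bar x,\bar y,\bar z))$ \EndIf
\State $\bar a\gets 4oe\_merge_{\min(s_a,\floor{k/2}+2)}
  (\bar w_{\odd},\bar x_{\odd},\bar y_{\odd},\bar z_{\odd})$
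\State $\bar b\gets 4oe\_merge_{\min(s_b,\floor{k/2})}
  (\bar w_{\even},\bar x_{\even},\bar y_{\even},\bar z_{\even})$
\State $\bar c\gets oe\_combine_{\floor{k/2}+1}(\bar a_{\odd},\bar b_{\odd})$
\State $\bar d\gets oe\_combine_{\floor{k/2}}(\bar a_{\even},\bar b_{\even})$
\State \Return $oe\_combine_k(\bar c,\bar d)$
\end{algorithmic}
\end{algorithm}

\noindent Taking odd or even parts preserves the order of lengths, and $s_a\ge s_b$. So
every call in Network~\ref{net:4oe} receives sequences of non-increasing lengths.

\begin{lemma}\label{lma:4oe}
For every $k\ge0$, $4oe\_merge_k$ sorts every tuple of four sorted binary columns of
non-increasing lengths with at most $k$ ones in total.
\end{lemma}

\begin{proof}
We use induction on the number of entries. Lines 1--2 are clearly correct. Otherwise
$|\bar w|\ge2$, so both recursive calls have fewer entries. If the heights are
$p_1,\dots,p_4$, these calls receive $\alpha=\sum_i\ceil{p_i/2}$ and
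$\beta=\sum_i\floor{p_i/2}$ ones. We have $\alpha+\beta\le k$ and $0\le\alpha-\beta\le4$, so
\[
\alpha\le\min(s_a,\floor{k/2}+2),\qquad\beta\le\min(s_b,\floor{k/2}).
\]
By induction, $\bar a$ and $\bar b$ are sorted. Lines 5 and 6 then receive
\[
\gamma=\ceil{\alpha/2}+\ceil{\beta/2}\quad\text{and}\quad
\delta=\floor{\alpha/2}+\floor{\beta/2}
\]
ones, respectively, and in each sum the first term exceeds the second by 0, 1 or 2.
Moreover $\gamma+\delta\le k$ and $0\le\gamma-\delta\le2$, so $\gamma\le\floor{k/2}+1$ and
$\delta\le\floor{k/2}$. Hence Lemma~\ref{lma:combine} applies to lines 5 and 6, and then to
line 7. \qed
\end{proof}

\begin{theorem}\label{thm:4oe}
Let $1\le k'\le k$. On four top $k'$ sorted columns of non-increasing lengths, the output of
$4oe\_merge_k$ is top $k'$ sorted. In particular, Network~\ref{net:4oe} is a 4-odd-even
merger of order $k$.
\end{theorem}

\begin{proof}
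By Lemma~\ref{lma:few}, with $k'$ in place of $k$, take an admissible binary input with at
most $k'$ ones. Its columns are sorted, so Lemma~\ref{lma:4oe} applies. \qed
\end{proof}

\noindent Theorems~\ref{thm:mw_sel}--\ref{thm:4oe} together give the following.

\begin{corollary}
For $m=4$ and all $1\le k\le n$, Network~\ref{net:mw_sel} with the repaired merger of
Network~\ref{net:4w}, and Network~\ref{net:oe_sel} with the merger of Network~\ref{net:4oe},
are $k$-selection networks.
\end{corollary}

\section{Conclusions}\label{sec:concl}

We proved the correctness of the 4-odd-even merger of \cite{kp17}, and of the 4-wise merger
with one guard repaired, for all admissible parameters. Monotonicity disposes of the inputs
with more than $k$ ones at the start, and on the remaining inputs no 1 is ever discarded.
The repair is needed exactly under condition \eqref{eq:bad}, and costs one 2-sorter per
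affected merger.

\end{document}
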